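\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\lev}{lev}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathsf P}
\newcommand{\QQ}{\mathsf Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{When do local steps and parallel machines help at the same time?}
\author{Claude}
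\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax error of smooth stochastic convex optimization on $M$ machines with intermittent communication.
The result is tight up to constants, for every $\ell_p$ and Schatten-$p$ geometry with $2\le p<\infty$ and every noise moment $r>1$.
For Euclidean problems with bounded variance it closes the $\log^2M$ gap left by Woodworth, Bullins, Shamir and Srebro, so the better of minibatching and using one machine is optimal there.
This dichotomy holds exactly when $r\ge p/(p-1)$.
Under heavier tails, a two-level dual averaging method beats both baselines by a polynomial factor, and a power of $\log M$ is part of the optimal rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

Large models are often trained on $M$ machines that synchronize only $R$ times, with each machine computing $K$ stochastic gradients between synchronizations \citep{stich2019,douillard2023}.
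Such a method hopes to profit twice, from taking $KR$ sequential steps and from seeing $MKR$ samples.

The known worst-case theory says that one has to choose.
For smooth convex Euclidean problems with bounded variance, \citet{woodworth2021} compare all algorithms with two baselines.
Accelerated minibatch SGD uses all the samples but takes only $R$ steps.
Accelerated SGD on one machine takes all the steps but ignores the other machines.
They prove that no algorithm improves on the better baseline by more than a factor of order $\log^2M$.

This leaves the dependence on $M$ undetermined.
It also leaves out two features of current training: gradient noise can be heavy-tailed \citep{zhang2020}, and local optimizers can work in Schatten geometries \citep{therien2025}.
We therefore ask:
\begin{center}
\emph{What is the exact price of rare communication, and is it always optimal to choose a baseline?}
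\end{center}

Our starting point is an idea of \citet{pethick2026}.
Dual averaging with a $p$-uniformly convex reference function accelerates to the rate $n^{-1-2/p}$, and it needs only a $q$th moment of the noise, where $q=p/(p-1)$.
Geometry and tails are thus measured on a common scale, and regimes appear when their exponents differ.
We apply the two exponents to different errors.
The error of a local run is made light-tailed and pays the exponent of the geometry.
Only the average over all machines pays the exponent of the tail.

Let $L$ be the smoothness constant, $B$ a bound on the norm of a minimizer, and $\sigma^r$ a bound on the $r$th moment of the noise.
Throughout we write
\[
q=\tfrac p{p-1},\qquad \kappa=1+\tfrac2p,\qquad
\rho=\max\bigl\{p,\tfrac r{r-1}\bigr\},\qquad
\ell_M=\min\{K,\log(\mathrm eM)\}.
\]

\textbf{Contributions.}
\begin{enumerate}[label=(\roman*)]
\item For $R\ge2$ we show that the dimension-free minimax error, capped at the trivial value $LB^2$, is of order
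\begin{equation}\label{eq:rate}
\mathcal E(M,K,R):=
\frac{LB^2}{(KR)^{\kappa}}+\frac{\sigma B}{(MKR)^{1/\rho}}
+\min\left\{\frac{LB^2}{R^{\kappa}},\ \frac{\sigma B}{(K/\ell_M)^{1/\rho}(\ell_MR)^{1/p}}\right\}.
\end{equation}
The constants depend only on $p$ and $r$.

\item For $p=r=2$ the quantity $\ell_M$ cancels.
Our lower bound then removes the factor $\log^2M$ from that of \citet{woodworth2021}.

\item For $r<q$ we give a method that beats both baselines by a factor that can be as large as $R^{1/p-1/\rho}$.
This covers Euclidean problems for every $r<2$.
With up to $R^{\rho/p-1}$ machines, the method is as good as one that communicates after every step.

\item We show that the remaining logarithm is real.
Among many independent runs with clipped gradients, one behaves as if clipping had no bias, and the other machines can find it.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Bounds on the price of communication, which is the last term of \eqref{eq:rate}, for $L=B=1$.}
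\label{tab:rates}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Setting}&\textbf{Reference}&\textbf{Type}&\textbf{Bound}\\
\midrule
$p=r=2$&\citet{woodworth2021}&lower&$\min\{(R\log M)^{-2},\ \sigma(KR)^{-1/2}\}$\\
&\citet{woodworth2021}&upper&$\min\{R^{-2},\ \sigma(KR)^{-1/2}\}$\\
&Theorem~\ref{thm:lower}&lower&$\min\{R^{-2},\ \sigma(KR)^{-1/2}\}$\\
\midrule
$p\ge2$, $r>1$&better of the two baselines&upper&$\min\{R^{-\kappa},\ \sigma(KR)^{-1/\rho}\}$\\
&Corollary~\ref{cor:minimax}&tight&$\min\{R^{-\kappa},\ \sigma(K/\ell_M)^{-1/\rho}(\ell_MR)^{-1/p}\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Method}\label{sec:method}

Let $\mathcal X$ be $\R^d$ with the $\ell_p$ norm, or a space of real matrices with the Schatten-$p$ norm, where $2\le p<\infty$.
We write $\norm\cdot$ for this norm and $\norm\cdot_*$ for its dual.
In this section and in the proofs of the upper bounds we rescale so that $B=1$.
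We also replace $r$ by $\min\{r,q\}$.
By Jensen's inequality this preserves the noise bound, and it gives $\rho=r/(r-1)\ge p$.

The method has $T$ phases of $J$ local steps, so there are $n=JT$ steps in total.
It uses the reference function
\[
h(x)=2^{p-1}\norm x^p.
\]
Between phases it keeps an iterate $x$ and an anchor $\bar z_t$, both initially zero.
Step $j$ of phase $t$ has weight $a_j=(t-1)J+j$ and averaging parameter $\lambda_j=2/(a_j+1)$.
A \emph{local run} starts from $x_0=x$ and $z_0=\bar z_t$.
For $j=1,\dots,J$ it computes
\begin{equation}\label{eq:local}\tag{Local}
\begin{split}
y_j&=(1-\lambda_j)x_{j-1}+\lambda_jz_{j-1},\\
\hat g_j&=\operatorname{Est}_\tau(y_j),\\
z_j&=\argmin_{z\in\mathcal X}\ \textstyle\sum_{i\le j}a_i\ip{\hat g_i,z}+\beta\bigl(1+\tfrac jJ\bigr)h(z-\bar z_t),\\
x_j&=(1-\lambda_j)x_{j-1}+\lambda_jz_j.
\end{split}
\end{equation}
Here $\operatorname{Est}_\tau$ is a clipped gradient estimate, defined in Section~\ref{sec:est}.
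A phase uses three communication rounds.
\begin{enumerate}[leftmargin=*]
\item \textbf{Propose.} Each of $N$ machines performs an independent local run.
\item \textbf{Select.} Each run is checked by $m$ machines, as described in Section~\ref{sec:select}.
One run is kept, and its last point $x_J$ becomes the new $x$.
\item \textbf{Replay.} Every machine queries the oracle once at each point $y_1,\dots,y_J$ of the kept run.
Let $\bar g_j$ be the average of the $M$ unclipped answers at $y_j$.
The anchor is updated by
\begin{equation}\label{eq:outer}\tag{Outer}
G_t=\textstyle\sum_{j=1}^Ja_j\bar g_j,\qquad
\displaystyle\bar z_{t+1}=\argmin_{\norm z\le1}\ \textstyle\sum_{s\le t}\ip{G_s,z}+(2^p+2)\beta\,h(z).
\end{equation}
\end{enumerate}
The output is the final $x$.
The last replay is needed only in the analysis, so the method uses $3T-1$ rounds.
If $N=1$, the selection round is skipped and the method uses $2T-1$ rounds.

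The clipped gradients decide where to query, but they are never added to the dual state in \eqref{eq:outer}.
This keeps their bias from building up across phases.

\subsection{Dual maps}

Both minimizations are explicit.
For vectors, the minimizer of $\ip{\theta,z}+\beta h(z)$ is
\[
-(p2^{p-1}\beta)^{1-q}\operatorname{sign}(\theta)\odot|\theta|^{q-1}.
\]
For matrices the same formula acts on the singular values.
In \eqref{eq:outer} the result is then shrunk radially into the unit ball.
These are the dual maps used by \citet{pethick2026}.

\subsection{Clipped gradients}\label{sec:est}

The true gradient can be large, so we clip around a rough estimate of it.
Query the oracle three times at $y$, and let $c$ be one member of the closest pair of answers in $\norm\cdot_*$.
Query it a fourth time to get $g$, and put $\xi=g-c$.
Four more queries give an independent copy $\xi'$ of $\xi$.
With $\clip_\tau(u)=u/\max\{1,\norm u_*/\tau\}$, define
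\begin{equation}\label{eq:est}
\operatorname{Est}_\tau(y)=c+\clip_\tau(\xi)+\clip_\tau\bigl(\xi'-\clip_\tau(\xi')\bigr).
\end{equation}
This estimate is biased.
The last term is there so that a small change of measure removes the bias exactly (Lemma~\ref{lem:est}).

\subsection{Selecting a run}\label{sec:select}

For a local run put $d_j=z_j-\bar z_t$, so that $d_0=0$.
For a sequence $e=(e_1,\dots,e_J)$ of dual vectors, define
\begin{equation}\label{eq:functionals}
\begin{gathered}
\Gamma^p=\sum_{j=1}^J\norm{d_j-d_{j-1}}^p+\frac1J\sum_{j=1}^J\norm{d_j}^p,\\
U(e)=\beta^{1-q}\Bigl\lVert\sum_{j=1}^Ja_je_j\Bigr\rVert_*^q,\qquad
S(e)=\sum_{j=1}^Ja_j\ip{e_j,d_j}.
\end{gathered}
\end{equation}
Each of the $m$ machines assigned to the run computes $\operatorname{Est}_{\tau'}(y_j)$ for every $j$.
Let $\tilde g_j$ be the average of these $m$ estimates, and put $\tilde e_j=\tilde g_j-\hat g_j$.
We keep the run with the smallest score
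\[
\widehat V=2U(\tilde e)+S(\tilde e)-\tfrac\beta4\Gamma^p.
\]

\section{Analysis}\label{sec:analysis}

We use the communication model of \citet{woodworth2021}, with a general norm and a general moment.
All proofs are in Appendix~\ref{app:proofs}.

\begin{assumption}[Convex and smooth]\label{ass:f}
The function $f:\mathcal X\to\R$ is convex, $\norm{\nabla f(x)-\nabla f(y)}_*\le L\norm{x-y}$ for all $x,y$, and $f$ has a minimizer $x^\star$ with $\norm{x^\star}\le B$.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
A query at $x$ uses fresh randomness and returns $g$ with $\E g=\nabla f(x)$ and $\E\norm{g-\nabla f(x)}_*^r\le\sigma^r$.
\end{assumption}

\begin{definition}[Intermittent communication]
In an $(M,K,R)$-algorithm, each of $M$ machines makes $K$ queries in each of $R$ rounds.
A query may be any point of $\mathcal X$.
It may depend on shared random bits, on all answers from earlier rounds, and on the same machine's earlier answers in the current round.
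The output $\hat x$ may depend on the random bits and all answers.
The minimax error is
\[
\epsilon^\star(M,K,R)=\sup_{\text{dimensions}}\ \inf_{\text{algorithms}}\ \sup_{f,\ \text{oracle}}\ \E[f(\hat x)-f(x^\star)],
\]
where the instances satisfy Assumptions~\ref{ass:f} and~\ref{ass:noise}.
\end{definition}

We fix $p\in[2,\infty)$, $r\in(1,\infty)$ and $L,B,\sigma>0$.
Every statement holds for both the vector and the matrix geometry.
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $p$ and $r$.

\subsection{Upper bounds}

We begin with the minibatch baseline.
For $r\ge q$ it also follows from the accelerated guarantee of \citet{pethick2026}.

\begin{prop}[Minibatch baseline]\label{prop:minibatch}
For all $M,K,R\ge1$,
\[
\epsilon^\star(M,K,R)\lesssim\frac{LB^2}{R^\kappa}+\frac{\sigma B}{(MKR)^{1/\rho}}.
\]
\end{prop}

\begin{thm}[Local steps with replay]\label{thm:upper}
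Use the normalizations of Section~\ref{sec:method}.
Let $K\ge8$, $J=\lfloor K/8\rfloor$ and $T\ge1$.
Let $\ell$ be the largest integer in $[1,J]$ for which
\[
N=\lceil\mathrm e^{3\rho\ell}\rceil\quad\text{and}\quad m=\lceil(\ell N)^\rho\rceil
\]
satisfy $Nm\le M$.
If there is no such integer, take $\ell=N=1$.
Set $\tau=4\sigma(J/\ell)^{1/r}$, set $\tau'=4\sigma(Jm)^{1/r}$ when $N>1$, and let
\[
\beta=2Ln^{1-2/p}+\sigma n^{1+1/r}M^{-1/\rho}+n\tau(\ell T)^{1/q}.
\]
Then $\ell\gtrsim\ell_M$, and the output of the method satisfies
\[
\E[f(x)-f(x^\star)]\lesssim
\frac L{(JT)^\kappa}+\frac\sigma{(MJT)^{1/\rho}}+\frac\sigma{(J/\ell)^{1/\rho}(\ell T)^{1/p}}.
\]
This error bound also holds, for every $M$, with the choice $\ell=N=1$.
\end{thm}

\paragraph{Where the exponents come from}
Take $\ell=N=1$.
Over one phase, the clipped gradients have an average error of size $\sigma J^{-1/\rho}$, and this error has a finite $q$th moment.
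Uniform convexity makes $T$ such errors cost a further factor $T^{-1/p}$, even though they are biased.
A single machine with no replay gains only $T^{-1/\rho}$ from the same $T$ phases.
Selection lets us clip at a lower threshold, as though each phase were cut into $\ell$ shorter ones.

\subsection{Lower bound}

\begin{thm}[Lower bound]\label{thm:lower}
For all $M,K,R\ge1$,
\[
\epsilon^\star(M,K,R)\gtrsim\min\{LB^2,\mathcal E(M,K,R)\}.
\]
\end{thm}

\paragraph{Why no logarithm is lost}
In the construction of \citet{woodworth2021}, a query reveals the next direction of a chain with small probability.
One of the $M$ machines can have a lucky streak and reveal about $\log M$ directions in a round.
We replace each direction by a level of $2b$ directions, and take a smoothed average of the $b$ largest affine pieces.
A query reveals at most one direction, and a level blocks the later ones while half of it is unknown.
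With $b=K$, no amount of luck reveals more than one new level in a round.

\begin{cor}[Minimax error]\label{cor:minimax}
For all $M,K\ge1$ and $R\ge2$,
\[
\boxed{\ \epsilon^\star(M,K,R)\asymp\min\{LB^2,\mathcal E(M,K,R)\}.\ }
\]
If $r\ge q$, this also holds for $R=1$.
In particular, for $p=r=2$ and all $M,K,R\ge1$,
\[
\epsilon^\star(M,K,R)\asymp\min\left\{LB^2,\ \frac{LB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{MKR}}
+\min\Bigl\{\frac{LB^2}{R^2},\frac{\sigma B}{\sqrt{KR}}\Bigr\}\right\}.
\]
\end{cor}

\begin{remark}
For $R=1$ and $r<q$ there is no round left for selection.
Our two bounds then differ by a factor of order at most $\ell_M^{1/p-1/\rho}$.
\end{remark}

\section{Regimes}\label{sec:regimes}

\subsection{When a baseline is optimal}

A method that takes no local steps is an $(MK,1,R)$-algorithm.
A method that uses one machine is a $(1,K,R)$-algorithm.
We can therefore compare with the best possible version of each baseline.

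\begin{cor}[Threshold for the dichotomy]\label{cor:dichotomy}
The relation
\[
\epsilon^\star(M,K,R)\asymp\min\{\epsilon^\star(MK,1,R),\ \epsilon^\star(1,K,R)\}
\]
holds uniformly in $M,K,R,L,B,\sigma$ if and only if $r\ge q$.
If $r<q$, then for every $R\ge2$ there are $M$ and $K$ for which, with $L=B=\sigma=1$, the left side is smaller by a factor of order $R^{1/p-1/\rho}$.
\end{cor}

For example, take $p=2$, $r=3/2$, $L=B=\sigma=1$, $K=R^5$ and $M=\lceil\sqrt R\rceil$.
Both baselines have error of order $R^{-2}$, and the minimax error is of order $R^{-13/6}$.
The classical setting $p=r=2$ lies exactly on the threshold.

\subsection{How many machines can local steps use?}

Define
\[
M_{\rm eff}=(\ell_MR)^{\rho/p-1}.
\]
The second entry of the minimum in \eqref{eq:rate} equals $\sigma B/(M_{\rm eff}KR)^{1/\rho}$.
So our method takes a constant fraction of the $KR$ sequential steps, and its statistical error is that of $\min\{M,M_{\rm eff}\}$ machines.

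If $M\le M_{\rm eff}$, then $\epsilon^\star(M,K,R)\asymp\epsilon^\star(M,1,KR)$.
Rare communication then costs only a constant factor, however large $K$ is.
For $r\ge q$ we have $M_{\rm eff}=1$, which is the dichotomy again.
Heavy tails never lower the minimax error.
They raise the statistical term by more than they raise the price of communication.

\paragraph{Limitations}
The model counts rounds and oracle calls, but not message length, and our method sends order $K$ vectors per local run.
The method needs to know $L$, $B$, $\sigma$ and $r$.
The gain from selection needs a very large $M$, so its role is to identify the exact rate.
The polynomial gain needs no selection.
Finally, the lower bound uses high dimension, and its oracle is not required to be the gradient of a smooth sample loss.

\section{Related work}\label{sec:related}

The closest work is \citet{woodworth2021}, whose model and Euclidean bounds are recalled above.
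It builds on the graph oracle framework of \citet{woodworth2018}, and its baselines come from \citet{lan2012}, \citet{cotter2011} and \citet{dekel2012}.
Local methods are known to beat these baselines under stronger assumptions, such as quadratic objectives \citep{woodworth2020} or third-order smoothness \citep{yuan2020}.
Our separation comes from a weaker assumption on the noise.
Clipped local methods for heavy-tailed noise are analyzed by \citet{yang2022} and \citet{lee2025}.
We know of no earlier minimax characterization in $M$, $K$ and $R$ of the smooth convex problem for $r<2$ or $p>2$.
\citet{nie2026} study parallel heavy-tailed optimization in $\ell_p$ geometries through the number of adaptive query rounds, which does not separate local steps from communication.

Acceleration with uniformly convex reference functions goes back to \citet{nemirovskii1985}; see also \citet{daspremont2018}.
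Their use for noise of infinite variance appears in \citet{nemirovski1983} and \citet{vural2022}.
We take the combination of the two, and the comparison of geometry and tail exponents, from \citet{pethick2026}.
That paper uses optimistic dual averaging, while we use the averaging scheme of \citet{lan2012}.
Restarting an inner method at an outer anchor follows mirror-prox \citep{nemirovski2004} and gradient sliding \citep{lan2016}.

Truncating around a reference gradient is due to \citet{nazin2019}, and choosing a center by pairwise distances is the median trick of \citet{nemirovski1983}.
Our selection step rests on the principle that about $\exp(\KL(\QQ\Vert\PP))$ samples from $\PP$ contain one that is typical for $\QQ$; see \citet{chatterjee2018}.

The lower bound follows the hidden-direction constructions of \citet{nemirovski1994}, \citet{guzman2015} and \citet{diakonikolas2020}.
The union bound over transcripts is a description-length argument, as in \citet{dwork2015}.
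What we add is the use of wide levels together with an oracle that returns one piece at a time.

\section{Conclusion}\label{sec:conclusion}

The value of local steps depends on how the tail of the noise compares with the geometry.
If the noise has a $q$th moment, the better of minibatching and using one machine is optimal up to a constant.
If it has only a lower moment, an optimal method must in general use local steps and parallel machines together.
One way to do so is to let clipped local runs choose the query points and let all machines supply unbiased gradients there.
We do not know whether the same rate is possible when each machine sends only a constant number of vectors per round.

\begin{thebibliography}{99}
\small

\bibitem[Ball et~al.(1994)]{ball1994}
K.~Ball, E.~Carlen, and E.~Lieb.
Sharp uniform convexity and smoothness inequalities for trace norms.
\emph{Inventiones Mathematicae}, 115, 1994.

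\bibitem[Chatterjee and Diaconis(2018)]{chatterjee2018}
S.~Chatterjee and P.~Diaconis.
The sample size required in importance sampling.
\emph{Annals of Applied Probability}, 28, 2018.

\bibitem[Cotter et~al.(2011)]{cotter2011}
A.~Cotter, O.~Shamir, N.~Srebro, and K.~Sridharan.
Better mini-batch algorithms via accelerated gradient methods.
In \emph{NeurIPS}, 2011.

\bibitem[d'Aspremont et~al.(2018)]{daspremont2018}
A.~d'Aspremont, C.~Guzm\'an, and M.~Jaggi.
Optimal affine-invariant smooth minimization algorithms.
\emph{SIAM Journal on Optimization}, 28, 2018.

\bibitem[Dekel et~al.(2012)]{dekel2012}
O.~Dekel, R.~Gilad-Bachrach, O.~Shamir, and L.~Xiao.
Optimal distributed online prediction using mini-batches.
\emph{JMLR}, 13, 2012.

\bibitem[Diakonikolas and Guzm\'an(2020)]{diakonikolas2020}
J.~Diakonikolas and C.~Guzm\'an.
Lower bounds for parallel and randomized convex optimization.
\emph{JMLR}, 21, 2020.

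\bibitem[Douillard et~al.(2023)]{douillard2023}
A.~Douillard et~al.
DiLoCo: Distributed low-communication training of language models.
arXiv:2311.08105, 2023.

\bibitem[Dubins and Savage(1965)]{dubins1965}
L.~Dubins and L.~Savage.
A Tchebycheff-like inequality for stochastic processes.
\emph{PNAS}, 53, 1965.

\bibitem[Dwork et~al.(2015)]{dwork2015}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth.
Generalization in adaptive data analysis and holdout reuse.
In \emph{NeurIPS}, 2015.

\bibitem[Guzm\'an and Nemirovski(2015)]{guzman2015}
C.~Guzm\'an and A.~Nemirovski.
On lower complexity bounds for large-scale smooth convex optimization.
\emph{Journal of Complexity}, 31, 2015.

\bibitem[Lan(2012)]{lan2012}
G.~Lan.
An optimal method for stochastic composite optimization.
\emph{Mathematical Programming}, 133, 2012.

\bibitem[Lan(2016)]{lan2016}
G.~Lan.
Gradient sliding for composite optimization.
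\emph{Mathematical Programming}, 159, 2016.

\bibitem[Lee et~al.(2025)]{lee2025}
S.~H. Lee, M.~Zaheer, and T.~Li.
Efficient distributed optimization under heavy-tailed noise.
In \emph{ICML}, 2025.

\bibitem[McCarthy(1967)]{mccarthy1967}
C.~McCarthy.
$c_p$.
\emph{Israel Journal of Mathematics}, 5, 1967.

\bibitem[Nazin et~al.(2019)]{nazin2019}
A.~Nazin, A.~Nemirovsky, A.~Tsybakov, and A.~Juditsky.
Algorithms of robust stochastic optimization based on mirror descent method.
\emph{Automation and Remote Control}, 80, 2019.

\bibitem[Nemirovski(1994)]{nemirovski1994}
A.~Nemirovski.
On parallel complexity of nonsmooth convex optimization.
\emph{Journal of Complexity}, 10, 1994.

\bibitem[Nemirovski(2004)]{nemirovski2004}
A.~Nemirovski.
Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems.
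\emph{SIAM Journal on Optimization}, 15, 2004.

\bibitem[Nemirovski and Nesterov(1985)]{nemirovskii1985}
A.~Nemirovski and Yu.~Nesterov.
Optimal methods of smooth convex minimization.
\emph{USSR Computational Mathematics and Mathematical Physics}, 25, 1985.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983}
A.~Nemirovski and D.~Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem[Nie et~al.(2026)]{nie2026}
Z.~Nie, A.~Shyam, and B.~Bullins.
Bias-reduced and parallel heavy-tailed stochastic convex optimization in $\ell_p$ geometries.
arXiv:2611.21844, 2026.

\bibitem[Pethick(2026)]{pethick2026}
T.~Pethick.
When to use what Schatten-$p$ norm in deep learning?
arXiv:2606.15268, 2026.

\bibitem[Stich(2019)]{stich2019}
S.~Stich.
Local SGD converges fast and communicates little.
In \emph{ICLR}, 2019.

\bibitem[Th\'erien et~al.(2025)]{therien2025}
B.~Th\'erien et~al.
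MuLoCo: Muon is a practical inner optimizer for DiLoCo.
arXiv preprint, 2025.

\bibitem[Woodworth et~al.(2018)]{woodworth2018}
B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan, and N.~Srebro.
Graph oracle models, lower bounds, and gaps for parallel stochastic optimization.
In \emph{NeurIPS}, 2018.

\bibitem[Woodworth et~al.(2020)]{woodworth2020}
B.~Woodworth, K.~K. Patel, S.~Stich, Z.~Dai, B.~Bullins, B.~McMahan, O.~Shamir, and N.~Srebro.
Is local SGD better than minibatch SGD?
In \emph{ICML}, 2020.

\bibitem[Woodworth et~al.(2021)]{woodworth2021}
B.~Woodworth, B.~Bullins, O.~Shamir, and N.~Srebro.
The min-max complexity of distributed stochastic convex optimization with intermittent communication.
In \emph{COLT}, 2021.

\bibitem[Vural et~al.(2022)]{vural2022}
N.~M. Vural, L.~Yu, K.~Balasubramanian, S.~Volgushev, and M.~Erdogdu.
Mirror descent strikes again: Optimal stochastic convex optimization under infinite noise variance.
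In \emph{COLT}, 2022.

\bibitem[Yang et~al.(2022)]{yang2022}
H.~Yang, P.~Qiu, and J.~Liu.
Taming fat-tailed (``heavier-tailed'' with potentially infinite variance) noise in federated learning.
In \emph{NeurIPS}, 2022.

\bibitem[Yuan and Ma(2020)]{yuan2020}
H.~Yuan and T.~Ma.
Federated accelerated stochastic gradient descent.
In \emph{NeurIPS}, 2020.

\bibitem[Zhang et~al.(2020)]{zhang2020}
J.~Zhang, S.~P. Karimireddy, A.~Veit, S.~Kim, S.~Reddi, S.~Kumar, and S.~Sra.
Why are adaptive methods good for attention models?
In \emph{NeurIPS}, 2020.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

The letters $C,C_1,C_2$ denote positive constants that depend only on $p$ and $r$.
We use Young's inequality in the form
\[
xy\le\beta x^p+\beta^{1-q}y^q\qquad(x,y\ge0,\ \beta>0),
\]
and in the same form for the conjugate pair $(\rho,r)$.

The Clarkson--McCarthy inequalities \citep{mccarthy1967,ball1994} hold in both geometries:
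\begin{align*}
\norm{u+v}^p+\norm{u-v}^p&\le2^{p-1}\bigl(\norm u^p+\norm v^p\bigr),\\
\norm{u+v}_*^q+\norm{u-v}_*^q&\le2\bigl(\norm u_*^q+\norm v_*^q\bigr).
\end{align*}
The first says that $h(\frac{u+v}2)\le\frac12(h(u)+h(v)-\norm{u-v}^p)$.
Bounding the left side from below by the tangent at $v$ gives
\begin{equation}\label{eq:uc}
h(u)\ge h(v)+\ip{\nabla h(v),u-v}+\norm{u-v}^p.
\end{equation}
The second remains true with any exponent $s\in[1,q]$ in place of $q$, by monotonicity of power means and of $\ell_s$ norms.
If $u$ is fixed and $\E v=0$, then $\E\norm{u-v}_*^s\ge\norm u_*^s$, so $\E\norm{u+v}_*^s\le\norm u_*^s+2\E\norm v_*^s$.
By induction, martingale differences $\zeta_i$, either dual vectors or scalars, satisfy the von Bahr--Esseen inequality
\begin{equation}\label{eq:type}
\E\Bigl\lVert\sum_i\zeta_i\Bigr\rVert_*^s\le2\sum_i\E\norm{\zeta_i}_*^s\qquad(1\le s\le q).
\end{equation}

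We use three further standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{f:ds} \citep{dubins1965}
Let $Z$ be a sum of square-integrable real martingale differences, and let $\langle Z\rangle$ be the sum of their conditional variances.
Then $\Pr(Z\ge x+\gamma\langle Z\rangle)\le1/(1+\gamma x)$ for all $x,\gamma>0$.
\item\label{f:kl} For every event $E$, data processing gives $\KL(\QQ\Vert\PP)\ge\QQ(E)\log(1/\PP(E))-\log2$.
\item\label{f:sc} \citep{ball1994}
The function $\frac12\norm\cdot_q^2$ is $(q-1)$-strongly convex with respect to $\ell_q$.
Hence, over a compact convex set, the maximizer of $\ip{w,v}-\frac\mu2\norm w_q^2$ is a $\frac{p-1}\mu$-Lipschitz function of $v$ from $\ell_p$ to $\ell_q$.
It is also the gradient of the maximum value with respect to $v$.
\end{enumerate}

\subsection{Technical lemmas}

Here and in Appendix~\ref{app:upper} we have $B=1$, $1<r\le q$ and $\rho=r/(r-1)$.
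The first three lemmas are standard steps in the analysis of accelerated dual averaging.

\begin{lemma}[Primal averaging]\label{lem:avg}
Let $a\ge1$, $A_a=a(a+1)/2$ and $\lambda=2/(a+1)$.
Let $y=(1-\lambda)x+\lambda z$ and $x'=(1-\lambda)x+\lambda z'$.
If $\beta\ge2Ln^{1-2/p}$, then
\[
A_a\bigl(f(x')-f(x^\star)\bigr)-A_{a-1}\bigl(f(x)-f(x^\star)\bigr)
\le a\ip{\nabla f(y),z'-x^\star}+\tfrac\beta2\norm{z'-z}^p+\tfrac\beta{2n}.
\]
\end{lemma}

\begin{proof}
Put $s=\norm{z'-z}$.
Smoothness and then convexity give
\begin{align*}
f(x')&\le f(y)+\ip{\nabla f(y),x'-y}+\tfrac L2\lambda^2s^2\\
&\le(1-\lambda)f(x)+\lambda f(x^\star)+\lambda\ip{\nabla f(y),z'-x^\star}+\tfrac L2\lambda^2s^2.
\end{align*}
Multiply by $A_a$, and use $\lambda A_a=a$, $(1-\lambda)A_a=A_{a-1}$ and $\lambda^2A_a\le2$.
It remains to bound $Ls^2$.
If $s\le n^{-1/p}$, then $Ls^2\le\beta/(2n)$.
Otherwise $Ls^2\le Ln^{1-2/p}s^p\le\beta s^p/2$.
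\end{proof}

\begin{lemma}[Dual averaging]\label{lem:da}
Let $\mathcal C\ni0$ be closed and convex, and let $0<\beta_0\le\dots\le\beta_J$.
Let $d_j$ minimize $\Phi_j(d)=\sum_{i\le j}\ip{\theta_i,d}+\beta_jh(d)$ over $\mathcal C$.
Then, for all $u\in\mathcal C$,
\[
\sum_{j=1}^J\ip{\theta_j,d_j-u}\le\beta_Jh(u)-\beta_0\sum_{j=1}^J\norm{d_j-d_{j-1}}^p-\sum_{j=1}^J(\beta_j-\beta_{j-1})\norm{d_j}^p.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:uc} and the optimality of $d_{j-1}$, we have $\Phi_{j-1}(d_j)\ge\Phi_{j-1}(d_{j-1})+\beta_0\norm{d_j-d_{j-1}}^p$.
Also $\Phi_j(d_j)\ge\Phi_{j-1}(d_j)+\ip{\theta_j,d_j}+(\beta_j-\beta_{j-1})\norm{d_j}^p$.
Sum over $j$, and use $\Phi_0(d_0)=0$ and $\Phi_J(d_J)\le\Phi_J(u)$.
\end{proof}

\begin{lemma}[Dual averaging on the ball with heavy tails]\label{lem:outer}
Let $\gamma\ge\beta>0$, $\bar z_1=0$ and $\bar z_{t+1}=\argmin_{\norm z\le1}\sum_{s\le t}\ip{G_s,z}+\gamma h(z)$.
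Suppose that $G_t=G_t^0+\Xi_t$, where both terms are integrable and $\E[\Xi_t\mid\bar z_t]=0$.
Then
\[
\E\sum_t\ip{G_t^0,\bar z_{t+1}-x^\star}
\le2^{p-1}\gamma-(\gamma-\beta)\sum_t\E\norm{\bar z_{t+1}-\bar z_t}^p+2^r\beta^{1-r}\sum_t\E\norm{\Xi_t}_*^r.
\]
\end{lemma}

\begin{proof}
Put $s_t=\norm{\bar z_{t+1}-\bar z_t}\le2$.
Lemma~\ref{lem:da} gives $\sum_t\ip{G_t,\bar z_{t+1}-x^\star}\le2^{p-1}\gamma-\gamma\sum_ts_t^p$.
The term $\ip{\Xi_t,\bar z_t-x^\star}$ has mean zero.
Since $\rho\ge p$ and $s_t/2\le1$,
\[
|\ip{\Xi_t,\bar z_{t+1}-\bar z_t}|\le\beta(s_t/2)^\rho+\beta^{1-r}(2\norm{\Xi_t}_*)^r\le\beta s_t^p+2^r\beta^{1-r}\norm{\Xi_t}_*^r.\qedhere
\]
\end{proof}

\begin{lemma}[Clipping is unbiased under a nearby law]\label{lem:est}
Fix $y$ and $\tau\ge4\sigma$, and put $\pi=(4\sigma/\tau)^r$.
Let $\PP_y$ be the law of the eight answers used by $\hat g=\operatorname{Est}_\tau(y)$.
There is a law $\QQ_y$ on these answers with the following properties.
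\begin{enumerate}[label=(\roman*)]
\item $\norm{\E_{\PP_y}\hat g-\nabla f(y)}_*\le\pi\tau$ and $\E_{\QQ_y}\hat g=\nabla f(y)$.
\item Under both laws, $\E\norm{\hat g-\nabla f(y)}_*^s\lesssim\pi\tau^s$ for $s\in\{q,2\}$.
\item $\KL(\QQ_y\Vert\PP_y)\le\rho\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\nabla=\nabla f(y)$.
Unmarked expectations are under $\PP_y$.

Suppose that two of the first three answers are within $t$ of $\nabla$.
Then the closest pair has distance at most $2t$ and contains one of these two, so $\norm{c-\nabla}_*\le3t$.
Thus $\Pr(\norm{c-\nabla}_*>3t)\le3(\sigma/t)^{2r}$.
Since $2r>2$, this gives $\E\norm{c-\nabla}_*^2\lesssim\sigma^2$.
Because $c$ is one of three answers, we also have $\E\norm{c-\nabla}_*^r\le3\sigma^r$.
Minkowski's inequality then gives $\E\norm\xi_*^r\le(4\sigma)^r=\pi\tau^r$.

Let $o=\xi'-\clip_\tau(\xi')$ and $\eta=\norm{\xi'}_*/\tau$.
Then $\norm o_*=\tau(\eta-1)_+$ and $\E\eta^r\le\pi\le1$.
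In particular $\Pr(\eta\le1)>0$.
On the event $\{\eta>1\}$ define $\omega=\max\{1,\norm o_*/\tau\}$, so that $1\le\omega\le\eta$ there.
This gives
\begin{equation}\label{eq:mass}
\Pr(\eta>1)\le\E[\omega\one_{\eta>1}]\le\E\eta^r\le\pi\le1.
\end{equation}
We can therefore set $\omega$ equal to a constant in $[0,1]$ on $\{\eta\le1\}$ so that $\E\omega=1$.
Let $\QQ_y$ have density $\omega$ with respect to $\PP_y$.
The first four answers have the same law under $\PP_y$ and $\QQ_y$.

(i) We have $\E[c+\clip_\tau(\xi)]=\nabla-\E o$ and $\omega\clip_\tau(o)=o$.
Hence $\E_{\QQ_y}\hat g=\nabla$.
Under $\PP_y$ the bias has norm at most $\E\norm{o-\clip_\tau(o)}_*\le\E\norm o_*\le\pi\tau$.

(ii) We bound the three terms of \eqref{eq:est}, using $r\le s\le2$.
First, $\E\norm{c-\nabla}_*^s\lesssim\sigma^s\le\pi\tau^s$.
Second, $\E\norm{\clip_\tau(\xi)}_*^s\le\tau^{s-r}\E\norm\xi_*^r\le\pi\tau^s$.
Third, $\norm{\clip_\tau(o)}_*^s\le\tau^s\one_{\eta>1}$, and by \eqref{eq:mass} this event has probability at most $\pi$ under both laws.

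(iii) We have $\E[\omega\log\omega]\le\E[\one_{\eta>1}\,\eta\log\eta]\le\E\eta^r/(r-1)\le\rho\pi$.
\end{proof}

In the next three lemmas we fix a phase and condition on everything before it.
The parameters are those of Theorem~\ref{thm:upper}.
For a local run, let $e_j=\nabla f(y_j)-\hat g_j$, and use \eqref{eq:functionals} to define
\[
V^-=U(e)+S(e)-\tfrac\beta2\Gamma^p,\qquad V^+=4U(e)+S(e)-\tfrac\beta8\Gamma^p.
\]
We also put
\[
\alpha=n\tau\ell^{1/q},\qquad v=\beta^{1-q}\alpha^q.
\]
The dual map and $\nabla f$ grow at most linearly, and the anchors are bounded.
So Lemma~\ref{lem:est}(ii) and induction show that all iterates and all $\hat g_j$ have finite second moments.
Moreover, $\norm{d_j}^p$ is a constant multiple of $\norm{\sum_{i\le j}a_i\hat g_i}_*^q$.
Hence $V^-$ and $V^+$ are integrable.

\begin{lemma}[Regret of a local run]\label{lem:local}
Every local run satisfies, for all $u\in\mathcal X$,
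\[
\sum_ja_j\ip{\nabla f(y_j),z_j-u}+\tfrac\beta2\Gamma^p\le(2^p+1)\beta\norm{u-\bar z_t}^p+V^-.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:da} with $\beta_j=\beta(1+j/J)$ gives
\[
\sum_ja_j\ip{\hat g_j,z_j-u}\le2^p\beta\norm{u-\bar z_t}^p-\beta\Gamma^p.
\]
Young's inequality gives
\[
\sum_ja_j\ip{e_j,z_j-u}=S(e)-\Bigl\langle\sum_ja_je_j,u-\bar z_t\Bigr\rangle\le S(e)+U(e)+\beta\norm{u-\bar z_t}^p.
\]
Add the two bounds.
\end{proof}

\begin{lemma}[A run is good with probability $\mathrm e^{-O(\ell)}$]\label{lem:lucky}
Let $\PP$ be the law of a local run.
Then
\[
\E_\PP V^+\le C\ell v\qquad\text{and}\qquad\PP(V^+\le C_2v)\ge\tfrac14\mathrm e^{-2\rho\ell}.
\]
\end{lemma}

\begin{proof}
The threshold $\tau$ corresponds to $\pi=\ell/J$ in Lemma~\ref{lem:est}.
Let $\QQ$ be the law of a run whose answers at step $j$ are drawn from $\QQ_{y_j}$.
By the chain rule, $\KL(\QQ\Vert\PP)\le\rho\pi J=\rho\ell$.

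Under either law, write $e_j=b_j+\zeta_j$, where $b_j$ is the conditional mean given the earlier steps.
Then $\norm{b_j}_*\le\bar b$, where $\bar b=\ell\tau/J$ under $\PP$ and $\bar b=0$ under $\QQ$.
For $s\in\{q,2\}$, the conditional $s$th moment of $\norm{\zeta_j}_*$ is at most $C\ell\tau^s/J$.
Define
\[
Z=\sum_ja_j\ip{\zeta_j,d_{j-1}},\qquad
Y=\Bigl\lVert\sum_ja_j\zeta_j\Bigr\rVert_*^q+\sum_ja_j^q\norm{\zeta_j}_*^q+(nJ\bar b)^q.
\]
We have $a_j\le n$ and $\sum_j\norm{d_j}\le J\Gamma$.
H\"older's inequality therefore gives
\[
S(e)=Z+\sum_ja_j\ip{\zeta_j,d_j-d_{j-1}}+\sum_ja_j\ip{b_j,d_j}\le Z+2Y^{1/q}\Gamma.
\]
Also $U(e)\le2\beta^{1-q}Y$.
By Young's inequality,
\begin{equation}\label{eq:vplus}
V^+\le Z-\tfrac\beta{16}\Gamma^p+C\beta^{1-q}Y.
\end{equation}

Under $\PP$ we have $\E Z=0$.
By \eqref{eq:type}, $\E Y\lesssim\alpha^q+(n\ell\tau)^q\lesssim\ell\alpha^q$.
This proves the first claim.

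Under $\QQ$ we have $\E Y\lesssim\alpha^q$, so $\beta^{1-q}Y\le Cv$ with probability at least $3/4$.
Since $\sum_j\norm{d_{j-1}}^2\le J\Gamma^2$, we also have
\[
\langle Z\rangle\le C_1n^2\ell\tau^2\Gamma^2\le C_1\alpha^2\Gamma^2.
\]
Let $\theta=(\alpha/\beta)^{q-1}$, so that $\alpha\theta=\beta\theta^p=v$.
Apply \ref{f:ds} with $\gamma=1/(16C_1v)$ and $x=48C_1v$.
With probability at least $3/4$,
\[
Z\le48C_1v+\tfrac v{16}(\Gamma/\theta)^2\le48C_1v+\tfrac v{16}\bigl(1+(\Gamma/\theta)^p\bigr)
=\bigl(48C_1+\tfrac1{16}\bigr)v+\tfrac\beta{16}\Gamma^p.
\]
Together with \eqref{eq:vplus}, this gives $\QQ(V^+\le C_2v)\ge1/2$.
The second claim now follows from \ref{f:kl}.
\end{proof}

\begin{lemma}[Selection]\label{lem:select}
The kept run satisfies $\E V^-\le Cv$.
\end{lemma}

\begin{proof}
If $\ell=N=1$, use $V^-\le V^+$ and Lemma~\ref{lem:lucky}.
Otherwise index the runs by $i=1,\dots,N$.

\emph{A good run exists.}
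Let $E$ be the event that $V_i^+>C_2v$ for all $i\ge2$.
We have
\[
\tfrac14(N-1)\mathrm e^{-2\rho\ell}\ge\tfrac14(\mathrm e^{2\ell}-1)\ge\ell,
\]
so $\Pr(E)\le\mathrm e^{-\ell}$.
Now $\min_iV_i^+\le C_2v+V_1^+\one_E$, and $V_1^+$ is independent of $E$.
Hence
\begin{equation}\label{eq:min}
\E\min_iV_i^+\le C_2v+C\ell\mathrm e^{-\ell}v\le(C_2+C)v.
\end{equation}

\emph{The scores are accurate.}
For one run let $\nu_j=\tilde g_j-\nabla f(y_j)$, so that $\tilde e=e+\nu$.
Put
\[
W=4U(\nu)+\bigl(|S(\nu)|-\tfrac\beta8\Gamma^p\bigr)_+.
\]
Since $q\le2$, we have $U(e)\le2U(\tilde e)+2U(\nu)$ and $U(\tilde e)\le2U(e)+2U(\nu)$.
Therefore $V^-\le\widehat V+W$ and $\widehat V\le V^++W$.
The kept run minimizes $\widehat V$, so it satisfies
\begin{equation}\label{eq:kept}
V^-\le\min_iV_i^++2\sum_{i=1}^NW_i.
\end{equation}

Condition on the runs, and put $\tau''=\tau'/m$.
The threshold $\tau'$ corresponds to $\pi=1/(Jm)$ in Lemma~\ref{lem:est}.
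The $\nu_j$ are independent, and that lemma and \eqref{eq:type} give
\[
\norm{\E\nu_j}_*\le\tau''/J,\qquad\E\norm{\nu_j-\E\nu_j}_*^q\lesssim(\tau'')^q/J.
\]
Apply \eqref{eq:type} again, with $\sum_j\norm{d_j}\le J\Gamma$ and $\sum_j\norm{d_j}^q\le J\Gamma^q$.
This gives
\[
\E U(\nu)\lesssim\beta^{1-q}(n\tau'')^q,\qquad\E|S(\nu)|^q\lesssim(n\tau''\Gamma)^q.
\]
If $\Gamma=0$, then $S(\nu)=0$.
Otherwise $|S(\nu)|-\frac\beta8\Gamma^p\le C\beta^{1-q}(|S(\nu)|/\Gamma)^q$ by Young's inequality.
In both cases $\E W\lesssim\beta^{1-q}(n\tau'')^q$.
Finally, $\tau''=\tau\ell^{1/r}m^{-1/\rho}\le\tau/N$, so $\sum_i\E W_i\lesssim v$.
Combine this with \eqref{eq:min} and \eqref{eq:kept}.
\end{proof}

\subsection{Upper bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In phase $t$, let all symbols refer to the kept run.
Put $G_t^0=\sum_ja_j\nabla f(y_j)$ and $\Xi_t=G_t-G_t^0$.
Sum Lemma~\ref{lem:avg} over all $n$ steps, and apply Lemma~\ref{lem:local} in each phase with $u=\bar z_{t+1}$.
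This gives
\[
A_n\bigl(f(x)-f(x^\star)\bigr)\le\frac\beta2+\sum_{t=1}^T\Bigl[\ip{G_t^0,\bar z_{t+1}-x^\star}+(2^p+1)\beta\norm{\bar z_{t+1}-\bar z_t}^p+V_t^-\Bigr].
\]
The replay uses fresh answers, so Lemma~\ref{lem:outer} applies with $\gamma=(2^p+2)\beta$.
The terms in $\norm{\bar z_{t+1}-\bar z_t}^p$ cancel.
With Lemma~\ref{lem:select} we obtain
\[
A_n\E[f(x)-f(x^\star)]\lesssim\beta+Tv+\beta^{1-r}\sum_t\E\norm{\Xi_t}_*^r.
\]
By the choice of $\beta$, we have $Tv=\beta^{1-q}(n\tau)^q\ell T\le\beta$.
By \eqref{eq:type} and the choice of $\beta$,
\[
\sum_t\E\norm{\Xi_t}_*^r\le2n^{r+1}M^{1-r}\sigma^r\le2\beta^r.
\]
The error is therefore at most a constant times
\[
\frac\beta{n^2}=\frac{2L}{n^\kappa}+\frac\sigma{(Mn)^{1/\rho}}+\frac{4\sigma}{(J/\ell)^{1/\rho}(\ell T)^{1/p}}.
\]

Each machine makes at most $8J\le K$ queries per round, and selection uses $Nm\le M$ machines.
As a function of $\ell$, the quantity $\log(Nm)$ is at most $C\ell$.
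So the prescribed $\ell$ satisfies either $\ell=J$ or $\log M<C(\ell+1)$.
In both cases $\ell\gtrsim\ell_M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minibatch}]
Let $\beta=2LR^{1-2/p}+\sigma R^{1+1/r}(MK)^{-1/\rho}$, $\lambda_t=2/(t+1)$ and $x_0=\bar z_1=0$.
In round $t$, make all $MK$ queries at $y_t=(1-\lambda_t)x_{t-1}+\lambda_t\bar z_t$.
Let $G_t$ be $t$ times their average.
Define $\bar z_{t+1}$ as in Lemma~\ref{lem:outer} with $\gamma=2\beta$, and put $x_t=(1-\lambda_t)x_{t-1}+\lambda_t\bar z_{t+1}$.
Lemma~\ref{lem:avg} with $n=R$, Lemma~\ref{lem:outer} and \eqref{eq:type} give
\[
A_R\E[f(x_R)-f(x^\star)]\lesssim\beta+\beta^{1-r}R^{r+1}(MK)^{1-r}\sigma^r\le2\beta.
\]
Divide by $A_R\ge R^2/2$.
\end{proof}

\subsection{Lower bound}

Now $r\in(1,\infty)$ is arbitrary, and we rescale so that $B=2$.
Symbols introduced in this subsection are local to it.

It suffices to treat vectors.
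Given a vector instance, compose $f$ with the map that extracts the diagonal of a matrix, and let the oracle return diagonal matrices.
Extracting the diagonal is a contraction from Schatten-$p$ to $\ell_p$, and a diagonal matrix has the same norms as its diagonal.
So the assumptions are preserved, and every matrix algorithm induces a vector algorithm with the same error.

\begin{lemma}[Wide levels]\label{lem:hard}
Let $H,b\ge1$ be integers, $G>0$ and $\pi\in(0,1]$.
Let $X_{t,m}$, for $t\le R$ and $m\le M$, be independent binomial variables with parameters $K$ and $\pi$.
Let $\mathcal A$ be the event that
\[
\sum_{t=1}^R\max_m\lceil X_{t,m}/b\rceil<H\qquad\text{or}\qquad\sum_{t,m}X_{t,m}\le b.
\]
There is a dimension, polynomial in $H,b,M,K,R$, in which every $(M,K,R)$-algorithm has an instance with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $f$ is convex and $100pGH^{1+1/p}b^{-1/p}$-smooth, and it has a minimizer of norm at most $2$.
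\item The oracle is unbiased, $\norm g_q\le G/\pi$ always, and $\Pr(g\ne0)\le\pi$.
\item $\E[f(\hat x)-f(x^\star)]\ge\frac14G(2bH)^{-1/p}\Pr(\mathcal A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set
\[
\Delta=(2bH)^{-1/p},\qquad\delta=\frac\Delta{4H},\qquad\mu=\frac{\delta b^{2/p}}4,\qquad\varepsilon=\frac\delta{12}.
\]

\emph{Step 1: the instance.}
The index set $\mathcal I$ has $b$ indices of level $0$, and $2b$ indices of each level $1,\dots,H$.
We call the indices of positive level \emph{hidden}.
Each hidden index $i$ has its own block of $d_0$ coordinates.
The vector $u_i$ has independent uniform entries $\pm d_0^{-1/q}$ on this block and is zero elsewhere, so $\norm{u_i}_q=1$.
Define
\[
\psi(x)=b^{-1/p}\Bigl(\max_{\norm s_q\le1}\bigl\{\ip{s,x}-\tfrac12\norm s_q^2\bigr\}-\tfrac32\Bigr).
\]
The function $\psi$ is convex and $b^{-1/p}$-Lipschitz.
By \ref{f:sc} it is $(p-1)b^{-1/p}$-smooth.
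For $\norm x_p\ge1$ it equals $b^{-1/p}(\norm x_p-2)$.

Put $v_i(x)=\psi(x)$ if $\lev(i)=0$, and $v_i(x)=\ip{u_i,x}-\delta\lev(i)$ otherwise.
Define
\[
F(x)=\max_{w\in\mathcal W}\Bigl\{\sum_iw_iv_i(x)-\tfrac\mu2\norm w_q^2\Bigr\},\qquad
\mathcal W=\Bigl\{w\in[0,1/b]^{\mathcal I}:\sum_iw_i=1\Bigr\}.
\]
Let $w(x)$ be the maximizer, and let $f=GF$.
Then $F$ is convex and $\nabla F(x)=\sum_iw_i(x)\nabla v_i(x)$.

At a query $x$, the oracle flips an independent coin with success probability $\pi$.
On failure it returns $0$.
On success it draws an index $i$ with probability $w_i(x)$ and returns $(G/\pi)\nabla v_i(x)$.
This proves (ii).
We let $X_{t,m}$ be the number of successes of machine $m$ in round $t$.

\emph{Step 2: smoothness and the minimizer.}
The blocks are disjoint, so the map $x\mapsto(v_i(x))_i$ is $2$-Lipschitz from $\ell_p$ to $\ell_p$.
By \ref{f:sc}, the Lipschitz constant of $\nabla F$ is at most
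\[
\frac{4(p-1)}\mu+(p-1)b^{-1/p}=(p-1)b^{-1/p}\bigl(64\cdot2^{1/p}H^{1+1/p}+1\bigr)\le100pH^{1+1/p}b^{-1/p}.
\]
The point $x^\circ=-\Delta d_0^{1/q-1/p}\sum_iu_i$ has norm $1$, and $\ip{u_i,x^\circ}=-\Delta$ for every hidden $i$.
Also $\psi(x^\circ)=-b^{-1/p}\le-\Delta$.
Hence $F(x^\circ)\le-\Delta$.

Taking $w$ uniform on a set $\mathcal S$ of $b$ indices gives
\begin{equation}\label{eq:Flower}
F(x)\ge\min_{i\in\mathcal S}v_i(x)-\delta/8.
\end{equation}
With $\mathcal S$ equal to level $0$, this shows that $F(x)\ge-\delta/8>-\Delta$ whenever $\norm x_p\ge2$.
So $F$ has a minimizer of norm at most $2$, which proves (i).

\emph{Step 3: dominated pieces have no weight.}
We claim that
\begin{equation}\label{eq:dominated}
w_i(x)=0\quad\text{if there are $b$ indices $i'$ with }v_{i'}(x)>v_i(x)+\delta/4.
\end{equation}
On $\mathcal W$ we have $\norm w_q\le b^{-1/p}$.
So each partial derivative $\mu\norm w_q^{2-q}w_k^{q-1}$ of the penalty lies between $0$ and $\mu b^{-2/p}=\delta/4$.
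If $w_i>0$, then one of the $b$ indices $i'$ has $w_{i'}<1/b$, because the weights sum to $1$.
Moving a little weight from $i$ to $i'$ would increase the objective.
This proves \eqref{eq:dominated}.

\emph{Step 4: unseen directions are almost orthogonal to the queries.}
Fix the random bits of the algorithm.
The \emph{label} of a query is the index drawn by the oracle, or a blank symbol if the coin fails.
A hidden index is \emph{seen} by a query if it labels an answer on which that query may depend.
It is seen by the output if it labels any answer.

Fix an arbitrary assignment of labels to all $MKR$ queries, and run the algorithm with the answers that these labels prescribe.
By induction, each query point $x$, and also the output, is then a function of only those $u_i$ that it sees.
So an unseen $u_i$ is independent of $x$.
The restriction of $x$ to a block has Euclidean norm at most $d_0^{1/2-1/p}\norm x_p$.
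By Hoeffding's inequality, the bound
\begin{equation}\label{eq:orth}
|\ip{u_i,x}|\le\varepsilon\norm x_p
\end{equation}
therefore fails with probability at most $2\exp(-d_0\varepsilon^2/2)$.
There are $(|\mathcal I|+1)^{MKR}$ assignments.
Choose
\[
d_0=\Bigl\lceil2\varepsilon^{-2}\log\bigl(8bH(MKR+1)(|\mathcal I|+1)^{MKR}\bigr)\Bigr\rceil.
\]
Let $\mathcal B$ be the event that \eqref{eq:orth} holds for every assignment, every query or output point, and every index unseen by that point.
A union bound gives $\Pr(\mathcal B)\ge1/2$.
The event $\mathcal B$ is independent of the coins, and hence of $\mathcal A$.
The actual run is the run for its own labels, so on $\mathcal B$ it satisfies \eqref{eq:orth}.

\emph{Step 5: progress is slow.}
Assume $\mathcal B$.
Consider a query $x$ for which some level $k\ge1$ has at least $b$ unseen indices.
We claim that every unseen index $i$ of level above $k$ has $w_i(x)=0$.

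If $\norm x_p\le3$, then \eqref{eq:orth} bounds every unseen inner product by $\delta/4$ in absolute value.
The unseen indices $i'$ of level $k$ then satisfy $v_{i'}(x)\ge v_i(x)+\delta/2$.
If $\norm x_p>3$, then the $b$ indices of level $0$ have value
\[
\psi(x)\ge b^{-1/p}\norm x_p/3\ge\varepsilon\norm x_p\ge v_i(x)+\delta.
\]
In both cases the claim follows from \eqref{eq:dominated}.

Put $\Pi_t=\sum_{s\le t}\max_m\lceil X_{s,m}/b\rceil$.
We show by induction over the queries that all labels in the first $t$ rounds have level at most $\Pi_t$.
Consider a successful query of machine $m$ in round $t$, preceded by $j<X_{t,m}$ successes of that machine in that round.
This query sees at most $j$ indices of level above $\Pi_{t-1}$.
Let
\[
k=\Pi_{t-1}+1+\lfloor j/b\rfloor\le\Pi_t.
\]
If $k\ge H$, there is nothing to prove.
Otherwise one of the levels $\Pi_{t-1}+1,\dots,k$ has fewer than $b$ seen indices, and so at least $b$ unseen ones.
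By the claim, the new label is either already seen or has level at most $k$.
This completes the induction.

\emph{Step 6: the output.}
On $\mathcal A\cap\mathcal B$, level $H$ has at least $b$ indices that are unseen by the output.
In the first case of $\mathcal A$ this follows from Step 5.
In the second case there are at most $b$ labels in total.

If $\norm{\hat x}_p\le3$, then \eqref{eq:Flower} and \eqref{eq:orth} give
\[
F(\hat x)\ge-\delta/4-H\delta-\delta/8\ge-\Delta/2.
\]
If $\norm{\hat x}_p>3$, then $F(\hat x)\ge-\delta/8$ by Step 2.
So the error is at least $G\Delta/2$ with probability at least $\Pr(\mathcal A)/2$.
The error is always nonnegative, so (iii) holds on average over the vectors $u_i$.
It therefore holds for some fixed choice of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:hard}(ii), the oracle satisfies $(\E\norm{g-\nabla f(x)}_q^r)^{1/r}\le2G\pi^{1/r-1}$.
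So Assumptions~\ref{ass:f} and~\ref{ass:noise} hold for
\[
G=\min\Bigl\{\frac{Lb^{1/p}}{100pH^{1+1/p}},\ \frac{\sigma\pi^{1-1/r}}2\Bigr\}.
\]
The lemma then gives
\begin{equation}\label{eq:master}
\epsilon^\star(M,K,R)\gtrsim\Pr(\mathcal A)\min\Bigl\{\frac L{H^\kappa},\ \frac{\sigma\pi^{1-1/r}}{(bH)^{1/p}}\Bigr\}.
\end{equation}

\emph{The statistical term.}
If $r\ge q$, take $(\pi,b,H)=(1,MKR,1)$, so that $\Pr(\mathcal A)=1$.
If $r<q$, take $(\pi,b,H)=(1/(2MKR),1,1)$.
Then all coins fail with probability at least $1/2$, so $\Pr(\mathcal A)\ge1/2$.
In both cases \eqref{eq:master} gives
\[
\epsilon^\star(M,K,R)\gtrsim\min\{L,\ \sigma(MKR)^{-1/\rho}\}.
\]

\emph{The communication term.}
If $r\ge q$, take $(\pi,b,H)=(1,K,R+1)$, so that $\Pr(\mathcal A)=1$.
If $r<q$, take $(\pi,b,H)=(\ell_M/K,\lceil\ell_M\rceil,8R+1)$.
In this case $\E\max_mX_{t,m}\le3\ell_M$.
This is clear if $\ell_M=K$.
Otherwise $\ell_M=\log(\mathrm eM)$, and Jensen's inequality gives
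\[
\E\max_mX_{t,m}\le\log\bigl(M\,\E\mathrm e^{X_{1,1}}\bigr)\le\log M+(\mathrm e-1)\ell_M\le3\ell_M.
\]
Hence $\E\sum_t\max_m\lceil X_{t,m}/b\rceil\le4R$, and Markov's inequality gives $\Pr(\mathcal A)\ge1/2$.
In both cases \eqref{eq:master} gives
\[
\epsilon^\star(M,K,R)\gtrsim\min\Bigl\{\frac L{R^\kappa},\ \frac\sigma{(K/\ell_M)^{1/\rho}(\ell_MR)^{1/p}}\Bigr\}.
\]

\emph{The deterministic term.}
Take $(\pi,b,H)=(1,1,KR+1)$ and $G=L/(100pH^{1+1/p})$.
Replace the oracle by the average of $Q$ independent calls to it.
The noise of this average has norm at most $2G$.
By \eqref{eq:type}, its $q$th moment is at most $2Q^{1-q}(2G)^q$ in every dimension.
So Assumption~\ref{ass:noise} holds once $Q$ is large enough.

An $(M,K,R)$-algorithm for the averaged oracle can be simulated by an $(MQ,1,KR)$-algorithm for the original oracle.
We apply Lemma~\ref{lem:hard} to the latter.
Its event $\mathcal A$ is certain, because $KR<H$.
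This gives $\epsilon^\star(M,K,R)\gtrsim L/(KR)^\kappa$.

The largest of the three lower bounds is at least a constant times $\min\{LB^2,\mathcal E(M,K,R)\}$.
\end{proof}

\subsection{Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The lower bound is Theorem~\ref{thm:lower}.
For the upper bound, the output $0$ has error at most $LB^2/2$.
If $K<8$, then $R^{-\kappa}\lesssim(KR)^{-\kappa}$, and Proposition~\ref{prop:minibatch} suffices.

If $K\ge8$ and $R\ge2$, apply Theorem~\ref{thm:upper} with $T=\lfloor(R+1)/3\rfloor$.
Then $3T-1\le R$, $T\ge R/4$ and $J\ge K/16$.
The last term of its bound is nonincreasing in $\ell$ because $\rho\ge p$, and $\ell\gtrsim\ell_M$.
After undoing the scaling, the better of this bound and Proposition~\ref{prop:minibatch} is at most a constant times $\mathcal E(M,K,R)$.

If $K\ge8$ and $R=1$, take $T=\ell=N=1$, which uses one round.
This gives the same bound with $\ell_M$ replaced by $1$.
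When $r\ge q$, the bound does not depend on $\ell_M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
In the range covered by Corollary~\ref{cor:minimax}, and up to the cap $LB^2$,
\[
\epsilon^\star(MK,1,R)\asymp\frac{LB^2}{R^\kappa}+\frac{\sigma B}{(MKR)^{1/\rho}},\qquad
\epsilon^\star(1,K,R)\asymp\frac{LB^2}{(KR)^\kappa}+\frac{\sigma B}{(KR)^{1/\rho}}.
\]
If $r\ge q$, then $\rho=p$, and the smaller of these two expressions is of order $\mathcal E(M,K,R)$.

If $r<q$, take $L=B=\sigma=1$, $K=\lceil R^{\kappa\rho-1}\rceil$ and $M=\lceil R^{\rho/p-1}\rceil$.
Both expressions are then of order $R^{-\kappa}$.
The second term of \eqref{eq:rate} is of order $R^{-\kappa-1/p+1/\rho}$, and the other two terms are at most of this order.
\end{proof}

\end{document}
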